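# Strategyproof Regression Attains the Minimax Rate on Every Bounded Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistical price of truthfulness in regression, when each label is reported by an agent who wants the prediction at her own point to be close to her label. We show that every convex class of models admits a deterministic group strategyproof mechanism whose risk is within a constant factor of the minimax risk over all estimators. The factor depends only on the ratio between the range of the class and the noise level, and some dependence on this ratio is necessary. The mechanism is absolute error regression with a suitable convex penalty. The same construction makes convexly penalized least squares minimax optimal on every compact convex set, up to an absolute constant.

## 1 Introduction

We consider fixed design regression with $n$ agents. Agent $i$ has public features $x_i$ and a private label $y_i=f(x_i)+e_i$, where $f$ belongs to a known convex class and $e_i$ is a noise term. The class matters only through the set $K\subset\mathbb R^n$ of its prediction vectors $(f(x_1),\dots,f(x_n))$. When the labels are observed directly, the benchmark is the minimax risk
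$$
R(K,\sigma)=\inf_{\hat\theta}\ \sup_{\theta\in K}\ \mathbb E\,|\hat\theta(\theta+\sigma\xi)-\theta|^2 ,
$$
where $\xi$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm and $\hat\theta$ ranges over all estimators. Here the labels are reported by the agents, who may lie to attract the fitted model. The question is whether a learner that gives no incentive to lie can still reach this benchmark.

Dekel, Fischer and Procaccia [5] showed that minimizing the absolute error over a convex class is group strategyproof. Chen, Podimata, Procaccia and Shah [3] extended this to weights and convex penalties, and put forward the goal of learners that are both strategyproof and statistically efficient. For arbitrary labels the price of truthfulness is now known: Huang et al. [6] proved that the best approximation of least squares with $d$ parameters has ratio $d+1$. For random labels, Caragiannis, Procaccia and Shah [1] studied the estimation of a single mean. To our knowledge, the question has remained open for general convex classes.

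We answer it positively. If $B$ denotes the range of the class, we construct a group strategyproof mechanism with values in $K$ and risk at most
$$
C\max(1,B/\sigma)^2\,R(K,\sigma),
$$
where $C$ is an absolute constant. There is no logarithmic loss, and no condition on the dimension, the design or the entropy of the class.

Section 2 gives the definitions. Incentives are treated in Section 3, where we also show that the mechanism of [5] can miss the minimax risk by a factor $\sqrt n$, and that the dependence on $B/\sigma$ cannot be removed. The main difficulty is the choice of the penalty, which is the subject of Section 4.

## 2 General setting

The set $K$ is nonempty, compact and convex. Its range is $B=\max_{v,v'\in K}\|v-v'\|_\infty$. A *mechanism* is a measurable map $M:\mathbb R^n\to K$, which may depend on $K$ and $\sigma$.

As in [3], agents have single-peaked preferences. Thus $M$ is *strategyproof* if $M_i(y)$ lies between $y_i$ and $M_i(y')$ whenever $y$ and $y'$ differ only in coordinate $i$.

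We call $M$ *group strategyproof* if it has the following stronger property. Whenever $y$ and $y'$ agree outside a coalition $S$ and $M(y)\ne M(y')$, there is $i\in S$ such that $M_i(y')\neq M_i(y)$ and $M_i(y)$ lies between $y_i$ and $M_i(y')$. In words, a joint lie that changes the model moves the prediction of some member further away from her label.

The true labels are $y=\theta+e$ with $\theta\in K$. The noise is *admissible at scale $\sigma$* if the $e_i$ are independent, with continuous distribution functions $F_i$ such that
$$
\tfrac12\min(|u|/\sigma,1)\le \operatorname{sign}(u)\,(2F_i(u)-1)\le |u|/\sigma\qquad(u\in\mathbb R). \tag{1}
$$
This covers Gaussian, Laplace and Cauchy noise of scale $\sigma$. As $R(K,\sigma)=\sigma^2R(K/\sigma,1)$, all proofs are written for $\sigma=1$, and we put $R=R(K,1)$.

We write $\gamma$ for the standard Gaussian law on $\mathbb R^n$, $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$, $\mathrm{KL}$ for the relative entropy and $I$ for the mutual information. The letter $C$ denotes absolute constants.

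## 3 Incentive issues

### 3.1 Optimization

Let $K_0\subset K$ be compact and convex, and let $h:K_0\to\mathbb R$ be lower semicontinuous and strictly convex. We use mechanisms of the form
$$
M(y)=\arg\min_{v\in K_0}\ \sum_{i=1}^n|y_i-v_i|+h(v). \tag{2}
$$
They are group strategyproof, as in Theorem 1 of [3]. We include the short argument.

Let $y,y'$ agree outside $S$, and put $v=M(y)$ and $\delta=M(y')-v\ne0$. If the property fails, every $i\in S$ with $\delta_i\neq0$ satisfies $(y_i-v_i)\delta_i>0$. Define
$$
\varphi(t)=\sum_{i\notin S}|y_i-v_i-t\delta_i|+h(v+t\delta),\qquad s=\sum_{i\in S}|\delta_i| .
$$
For small $t>0$, moving from $v$ to $v+t\delta$ lowers $\sum_{i\in S}|y_i-v_i|$ by exactly $ts$. The optimality of $v$ gives $\varphi(t)-\varphi(0)\ge ts$, and strict convexity then gives $\varphi(1)-\varphi(0)>s$. But the optimality of $v+\delta$ for $y'$ and the triangle inequality give $\varphi(1)-\varphi(0)\le s$, a contradiction.

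### 3.2 Two examples

**The unpenalized mechanism is not optimal.** We adapt an example of Chatterjee [2] for least squares. Let $\alpha=n^{-1/4}$, $\beta=2n^{-1/2}$ and
$$
K=\{t(\alpha\mathbf 1+u):\ 0\le t\le1,\ \|u\|_\infty\le\beta\}.
$$
Predicting the mean label everywhere shows that $R\le1+n\beta^2=5$.

Take $\theta=0$ and Gaussian noise, and let $L(v)=\sum_i|y_i-v_i|$. Uniformly over the points of $K$ with $t\le1/2$,
$$
L(v)-L(0)\ge-\sum_i\operatorname{sign}(y_i)v_i\ge-\sqrt n-O_P(n^{1/4}).
$$
On the other hand, $L(\alpha\mathbf 1)-L(0)$ has mean at most $\sqrt n/2$ and variance at most $\sqrt n$. Moving each coordinate of $\alpha\mathbf 1$ by $\beta$ in the direction of $y_i$ lowers $L$ by $2\sqrt n-O_P(1)$. This gives a point of $K$ with $L(v)-L(0)\le-\frac32\sqrt n+O_P(n^{1/4})$.

Hence, with probability tending to one, every minimizer of $L$ on $K$ has $t>1/2$. The risk is at least $(1/4-o(1))\sqrt n$, although $R\le 5$ and $B\to0$.

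**The range must enter the bound.** Let $K$ be the $\ell_1$ ball of radius $D\ge2$ in dimension $n=\lceil D^2\rceil$, so that $B=2D$. The least squares estimator satisfies $|\hat\theta-\theta|^2\le\langle\xi,\hat\theta-\theta\rangle\le2D\|\xi\|_\infty$. Therefore $R\le2D\sqrt{2\log(2n)}$.

Let $M$ be strategyproof and let the noise be Gaussian. Given the other reports, let $l_i$ and $u_i$ be the infimum and supremum of the predictions that agent $i$ can obtain. Strategyproofness forces $M_i(y)=y_i$ when $l_i<y_i<u_i$. The law of $(l_i,u_i)$ is the same at $\theta=0$ and at the two vertices of $K$ on the $i$-th axis.

If $P(u_i<D/2)\ge1/4$ or $P(l_i>-D/2)\ge1/4$ for some $i$, the risk at one of these vertices is at least $D^2/16$. Otherwise the risk at $\theta=0$ is at least $\frac n2\,\mathbb E[\xi_1^2\mathbb I_{|\xi_1|<1}]$. So every strategyproof mechanism loses a factor of order at least $B/\sqrt{\log B}$ on this class.

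## 4 Statistical issues

The minimax risk of a bounded convex set is determined by its local packing numbers, as shown by Neykov [12]. The usual optimal estimators select points from nets, or aggregate them with a variance term that is not convex [4]. The argument of Section 3.1 does not cover them. Passing to the convex hull of a net restores convexity, but lets the estimator fit the noise by averaging distant points. The bounds of Milman and Szarek [11] for such hulls lose logarithmic factors.

We penalize the weights of the convex combination by their entropy, as Koltchinskii [8] does, relative to a specially constructed prior. The prior is obtained by duality from a bound on stationary Markov chains in $K$, which is the core of the proof.

### 4.1 Packing numbers

By convexity, $K$ contains two points at distance $\min(\operatorname{diam}K,1)$. Le Cam's two-point bound then gives $R\ge\min(\operatorname{diam}K,1)^2/16$. If $\operatorname{diam}K\le1$, any constant mechanism therefore has risk at most $16R$. We assume from now on that $\operatorname{diam}K>1$, and put
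$$
k=16R\ge1,\qquad \varepsilon=\sqrt k .
$$
Then $K$ has the following property.

**(P)** *A subset of $K$ with mutual distances larger than $\varepsilon$ has at most $4e^{t^2}$ points in any ball of $\mathbb R^n$ of radius $t$.*

Indeed, put the uniform prior on $N\ge2$ such points. The information carried by $\theta+\xi$ is at most $t^2/2$. By Markov's inequality, the optimal probability of misidentifying the point is at most $4R/\varepsilon^2=1/4$. Fano's inequality gives $\frac34\log N\le t^2/2+\log2$, which implies (P).

Sections 4.2 to 4.5 use only that $K$ is compact, convex and satisfies (P) with $\varepsilon^2=k\ge1$.

Let $\mathcal N\subset K$ be a maximal set with mutual distances larger than $\varepsilon$. Let $q:K\to\mathcal N$ be a measurable nearest point map, so that $|q(x)-x|\le\varepsilon$. If $q((x+u)/2)=w$, then $u$ is within $2\varepsilon$ of $2w-x$. Hence, for every $x\in K$,
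$$
u\mapsto q\Big(\frac{x+u}2\Big)\ \text{ is at most } 4e^{4k}\text{-to-one on }\mathcal N. \tag{3}
$$
Note that $4e^{4k}\le e^{6k}$.

### 4.2 Decoupling

Talagrand's transportation inequality [14] states that any law $P$ on $\mathbb R^n$ can be coupled with $\gamma$ at mean square distance at most $2\,\mathrm{KL}(P\|\gamma)$. Let $\xi\sim\gamma$ and let $A$ take finitely many values. Applying the inequality conditionally on $A$, we obtain on an extended probability space a vector $\xi^*$ such that
$$
\xi^*\sim\gamma,\qquad \xi^*\text{ is independent of }A,\qquad\|\xi-\xi^*\|^2\le2I(\xi;A). \tag{4}
$$

To use (4), we need descriptions of points of $K$ that carry little information, although $\log|\mathcal N|$ may be much larger than $k$. In the spirit of entropic sumset inequalities [13], we first average with a uniform point of the net.

**Lemma 1.** *Let $X,T$ be random points of $K$, and let $U$ be uniform on $\mathcal N$ and independent of $(X,T)$. Put $W=q((X+U)/2)$, $W'=q((T+U)/2)$, $A=(W,W')$ and $d(A)=2(W'-W)$. Then*
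$$
I(X;W)\le6k,\qquad I(X,T;A)\le24k+\|T-X\|^2,\qquad|d(A)-(T-X)|\le4\varepsilon .
$$

*Proof.* The last claim follows from $|q(x)-x|\le\varepsilon$. For the others, recall that $I(V;A)\le\mathbb E\log\big(P(A\mid V)/Q(A)\big)$ for every probability $Q$.

By (3), $P(W=w\mid X,T)\le4e^{4k}/|\mathcal N|$. Taking $Q$ uniform gives the first claim.

For the second, take $Q(w,w')=e^{-2|w'-w|^2}/(|\mathcal N|Z_w)$, where by (P)
$$
Z_w=\sum_{w'\in\mathcal N}e^{-2|w'-w|^2}\le\int_0^\infty4e^{t}\,2e^{-2t}\,dt=8 .
$$
This gives $I(X,T;A)\le4k+\log32+2\|W'-W\|^2$. We conclude with $|W'-W|\le|T-X|/2+2\varepsilon$. ∎

### 4.3 Stationary steps

A *step* is a random quadruple $(X,\xi,X',\xi')$ such that $(X,\xi)$ and $(X',\xi')$ both have law $\nu\otimes\gamma$, for some finitely supported probability $\nu$ on $K$. Put $\tau(X,\xi)=\mathbb E[X'-X\mid X,\xi]$, which is a centered random vector. The *gain*, the *drift* and the *slip* of the step are
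$$
c=\mathbb E\langle\xi,X'\rangle=\mathbb E\langle\xi,\tau\rangle,\qquad r=\|\tau\|,\qquad\mu=\|\xi-\xi'\| .
$$
The jump $X'-X$ may be as large as the diameter of $K$. The next lemma shows that its size does not enter the bound on the gain.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that every step satisfies $c\le C_0(k+r^2+\mu^2)$.*

*Proof.* Put $s^2=k+r^2+\mu^2$. We construct a new step whose gain, drift and slip satisfy
$$
c_+\ge2c-Cs^2,\qquad r_+\le r+4\varepsilon,\qquad\mu_+^2\le12k. \tag{5}
$$
This is enough. Iterating (5) gives steps with $s_j^2\le C(1+j)^2s^2$ and $c_{j+1}\ge2c_j-Cs_j^2$. Hence
$$
c\le2^{-m}c_m+C\sum_{j<m}2^{-j}(1+j)^2s^2 .
$$
Every gain is at most $\sqrt n\,\operatorname{diam}K$, so the first term vanishes as $m\to\infty$.

The construction has three stages. The first multiplies the gain, the second reduces the drift, and the third resets the slip.

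*Four steps in series.* Let $(X_t,\xi_t)_{0\le t\le4}$ be the stationary Markov chain whose transitions are given by the step, and put $\tau_t=\tau(X_t,\xi_t)$. Then $(X_0,\xi_0,X_4,\xi_4)$ is a step with drift at most $4r$ and slip at most $4\mu$. By the Markov property, its gain is
$$
\sum_{t=0}^3\mathbb E\langle\xi_0,\tau_t\rangle\ge\sum_{t=0}^3\big(c-\|\xi_0-\xi_t\|\,r\big)\ge4c-6\mu r .
$$
From now on $(X,\xi,X',\xi')$ and $\tau$ refer to this step, while $c,r,\mu$ keep their original values. In particular $\|\tau\|\le4r$.

*Four copies in parallel.* The point $T=X+\tau$ lies in $K$ by convexity. Let $A$ be given by Lemma 1 for $(X,T)$, with a fresh uniform variable. As $\xi'$ is independent of $X'$, the chain rule and the data processing inequality give
$$
I(\xi';X',A)=I(\xi';A\mid X')\le I(\xi',X';A)\le I(X,T;A)\le24k+16r^2 .
$$
By (4), there is $\xi''\sim\gamma$, independent of $(X',A)$, with $\|\xi-\xi''\|\le Cs$.

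Let $X^1,\dots,X^4\sim\nu$ and $\xi^1\sim\gamma$ be independent. For $l=1,\dots,4$ in turn, use fresh randomness to draw $(X'^l,A^l,\xi^{l+1})$ from the conditional law of $(X',A,\xi'')$ given $(X,\xi)=(X^l,\xi^l)$. For each $l\le5$, we have $\xi^l\sim\gamma$, and
$$
(X'^1,A^1),\ \dots,\ (X'^{l-1},A^{l-1}),\ \xi^l,\ X^l,\ \dots,\ X^4\quad\text{are mutually independent.} \tag{6}
$$
This follows by induction: the $l$-th draw uses only $(X^l,\xi^l)$, and replaces this pair by the two independent variables $(X'^l,A^l)$ and $\xi^{l+1}$.

Let $\bar X$, $\bar X'$ and $\bar\tau$ be the averages over $l$ of $X^l$, $X'^l$ and $\tau^l=\tau(X^l,\xi^l)$. By (6), $\bar X$ and $\bar X'$ have the same law. Given all the variables drawn before the $l$-th draw, $X'^l-X^l$ has mean $\tau^l$. Since $\|\xi^1-\xi^l\|\le Cs$, we get
$$
\mathbb E\langle\xi^1,\bar X'\rangle=\frac14\sum_l\mathbb E\langle\xi^1,\tau^l\rangle\ge4c-Cs^2. \tag{7}
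$$
For $j<l$, the vector $\tau^l$ is centered and independent of $A^j$, by (6). Hence
$$
\mathbb E\langle\tau^j,\tau^l\rangle=\mathbb E\langle\tau^j-d(A^j),\tau^l\rangle\le16\varepsilon r .
$$
Expanding the square gives
$$
\|\bar\tau\|^2\le4r^2+12\varepsilon r\le(2r+3\varepsilon)^2. \tag{8}
$$

*Return to the net.* Let $U$ be uniform on $\mathcal N$ and independent of everything else. Put
$$
W=q\big((\bar X+U)/2\big),\qquad W'=q\big((\bar X'+U)/2\big).
$$
These two variables have the same law, and $W$ is independent of $\xi^1$. By data processing and Lemma 1, $I(\xi^1;W')\le I(\bar X';W')\le6k$. So (4) provides $\xi^*$ such that $(W,\xi^1,W',\xi^*)$ is a step with $\mu_+^2\le12k$.

The pair $(W,\xi^1)$ is a function of $(X^1,\dots,X^4,\xi^1,U)$. Given these variables, $\bar X'-\bar X$ and $\bar\tau$ have the same conditional mean. Therefore (8) gives $r_+\le\frac12\|\bar\tau\|+2\varepsilon\le r+4\varepsilon$.

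Finally, the rounding error $z=W'-(\bar X'+U)/2$ has norm at most $\varepsilon$, and is independent of $\xi^5$ by (6). With (7), this gives
$$
c_+=\tfrac12\,\mathbb E\langle\xi^1,\bar X'\rangle+\mathbb E\langle\xi^1-\xi^5,z\rangle\ge2c-Cs^2 .
$$
This proves (5). ∎

### 4.4 A potential on the net

Fix $\eta\in(0,1]$ and put $\lambda=2C_0^2/\eta$. We remove the stationarity assumption by the duality used for average reward Markov decision processes (see e.g. [9]).

**Lemma 3.** *There is $g:\mathcal N\to\mathbb R$ such that, for every $x\in\mathcal N$ and every random pair $(\xi,X')$ with $\xi\sim\gamma$ and $X'\in\mathcal N$,*
$$
\mathbb E\langle\xi,X'\rangle\le\mathbb E\,g(X')-g(x)+\lambda\big(k+I(\xi;X')\big)+\eta\,\big\|\mathbb E[X'\mid\xi]-x\big\|^2. \tag{9}
$$

*Proof.* Suppose first that $X,X'\in\mathcal N$ have the same law, and that $\xi\sim\gamma$ is independent of $X$. By (4), the triple extends to a step with $\mu^2\le2I(\xi;X')$.

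Let $t=\eta/C_0\le1$. The set $tK$ is contained in a translate of $K$, so it satisfies (P). Applying Lemma 2 to $tX$ and $tX'$ and dividing by $t$, we obtain
$$
\mathbb E\langle\xi,X'\rangle\le\lambda\big(k+I(\xi;X')\big)+\eta\,\big\|\mathbb E[X'-X\mid X,\xi]\big\|^2. \tag{10}
$$

Call an *action* a point $x$ together with a law of $(\xi,X')$ as in the statement. Attach to it
$$
p=\operatorname{law}(X')-\delta_x,\qquad u=\mathbb E\langle\xi,X'\rangle-\lambda\big(k+I(\xi;X')\big)-\eta\,\big\|\mathbb E[X'\mid\xi]-x\big\|^2 .
$$
The vector $p$ lies in the space $H$ of vectors of $\mathbb R^{\mathcal N}$ with zero sum. Let $\phi(p)$ be the supremum of $\sum_j\alpha_ju_j$ over finite convex combinations of actions with $\sum_j\alpha_jp_j=p$. The function $\phi$ is concave and bounded above. It is finite near $0$ in $H$, because every $\delta_{x'}-\delta_x$ comes from an action.

We claim that $\phi(0)\le0$. Given a combination with $\sum_j\alpha_jp_j=0$, draw an index $J$ from $\alpha$, put $X=x_J$, and draw $(\xi,X')$ according to action $J$. Then $X$ and $X'$ have the same law, and $\xi$ is independent of $J$. Thus $I(\xi;X')\le I(\xi;X'\mid J)$. By Jensen's inequality, conditioning on $(J,\xi)$ instead of $(X,\xi)$ can only increase the last term of (10). So (10) gives $\sum_j\alpha_ju_j\le0$.

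Let $g\in H$ be a supergradient of $\phi$ at $0$. Every action satisfies $u\le\phi(p)\le\langle g,p\rangle$, which is (9). ∎

For a probability $\rho$ on $\mathcal N$, write $m(\rho)=\sum_x\rho(x)x$. Taking $X'\sim\rho$ independent of $\xi$ in (9) shows that $g$ is approximately convex:
$$
g(x)\le\mathbb E_\rho\,g+\lambda k+\eta\,|m(\rho)-x|^2. \tag{11}
$$

### 4.5 The penalty

On $K_0=\operatorname{conv}\mathcal N\subset K$, define
$$
h(v)=\min_{\rho:\ m(\rho)=v}\Phi(\rho),\qquad\Phi(\rho)=4\,\mathbb E_\rho\,g+2\lambda\sum_{x\in\mathcal N}\rho(x)\log\rho(x). \tag{12}
$$
The function $\Phi$ is continuous and strictly convex on the simplex. Hence $h$ is bounded, lower semicontinuous and strictly convex.

**Lemma 4.** *For $a\in\mathbb R^n$, let $v_a$ be the minimizer of $h(v)-\langle a,v\rangle$ on $K_0$. Then for every $\theta\in K$,*
$$
\langle a,\theta-v_a\rangle\le52\lambda k+3\varepsilon|a|+8\eta\,|\theta-v_a|^2. \tag{13}
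$$
*Moreover,*
$$
\mathbb E\sup_{v\in K_0}\Big\{\big\langle\xi+\tfrac34a,\ v-v_a\big\rangle-h(v)+h(v_a)-2\eta\,|v-v_a|^2\Big\}\le13\lambda k+\varepsilon|a|. \tag{14}
$$

*Proof.* Put $G(x)=4g(x)-\langle a,x\rangle$, and let $\rho_a$ be the probability on $\mathcal N$ proportional to $e^{-G/(2\lambda)}$. A direct computation gives
$$
\Phi(\rho)-\Phi(\rho_a)=\langle a,m(\rho)-m(\rho_a)\rangle+2\lambda\,\mathrm{KL}(\rho\|\rho_a). \tag{15}
$$
Thus $v_a=m(\rho_a)$ and $h(v_a)=\Phi(\rho_a)$.

We first prove a discrete analogue of the bound on the mean energy of a Gibbs measure on a convex body (see e.g. [7]), with $k$ in the role of the dimension. Let $G_*=G(x_*)$ be the minimum of $G$, and put $\Delta=8\lambda k+\varepsilon|a|$. By (11), and since $\eta\le1\le\lambda$,
$$
G\Big(q\Big(\frac{x+x_*}2\Big)\Big)-G_*\le\frac{G(x)-G_*}2+\Delta\qquad(x\in\mathcal N).
$$
Together with (3), this gives
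$$
\sum_xe^{-(G(x)-G_*)/(4\lambda)}\le e^{6k+\Delta/(2\lambda)}\sum_xe^{-(G(x)-G_*)/(2\lambda)} .
$$
In other words, $\log\mathbb E_{\rho_a}e^{(G-G_*)/(4\lambda)}\le6k+\Delta/(2\lambda)$. The inequality $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\rho_a)+\log\mathbb E_{\rho_a}e^f$ then yields, for every $\rho$ and every $x\in\mathcal N$,
$$
\mathbb E_\rho\,G-G(x)\le4\lambda\,\mathrm{KL}(\rho\|\rho_a)+40\lambda k+2\varepsilon|a|. \tag{16}
$$

To prove (13), take $\rho=\rho_a$ and $x=q(\theta)$ in (16) and (11). We get
$$
\langle a,x-v_a\rangle\le4\big(g(x)-\mathbb E_{\rho_a}g\big)+40\lambda k+2\varepsilon|a|\le44\lambda k+2\varepsilon|a|+4\eta\,|x-v_a|^2 .
$$
Since $|x-\theta|\le\varepsilon$, (13) follows.

By (15), the supremum in (14) equals
$$
\max_\rho\Big\{\big\langle\xi-\tfrac14a,\ m(\rho)-v_a\big\rangle-2\lambda\,\mathrm{KL}(\rho\|\rho_a)-2\eta\,|m(\rho)-v_a|^2\Big\}.
$$
The maximizer $\rho_\xi$ is unique, hence continuous in $\xi$. Given $\xi$, draw $X'\sim\rho_\xi$. Put $T=m(\rho_\xi)$, $x=q(v_a)$ and $\mathcal I=\mathbb E\,\mathrm{KL}(\rho_\xi\|\rho_a)$, so that $I(\xi;X')\le\mathcal I$. By (16),
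$$
\mathbb E\,g(X')-g(x)\le\lambda\mathcal I+10\lambda k+\tfrac12\varepsilon|a|+\tfrac14\,\mathbb E\langle a,T-x\rangle .
$$
We insert this in (9), and use $\mathbb E\langle\xi,X'\rangle=\mathbb E\langle\xi,T-v_a\rangle$ and $|x-v_a|\le\varepsilon$. This gives
$$
\mathbb E\big\langle\xi-\tfrac14a,\ T-v_a\big\rangle\le2\lambda\mathcal I+2\eta\,\|T-v_a\|^2+11\lambda k+2\eta k+\tfrac34\varepsilon|a| ,
$$
which implies (14). ∎

### 4.6 Minimax optimality

**Theorem.** *There is an absolute constant $C$ such that the following holds for every nonempty compact convex $K\subset\mathbb R^n$, with range $B$, and every $\sigma>0$.*

1. *There is a deterministic group strategyproof mechanism $M:\mathbb R^n\to K$, of the form (2), such that for every $\theta\in K$ and every noise $e$ admissible at scale $\sigma$,*
$$
\mathbb E\,|M(\theta+e)-\theta|^2\le C\max(1,B/\sigma)^2\,R(K,\sigma).
$$
2. *There is a convex penalty, with domain contained in $K$, for which penalized least squares has risk at most $C\,R(K,\sigma)$ under the noise $\sigma\xi$, for every $\theta\in K$.*

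*Proof.* We take $\sigma=1$. If $\operatorname{diam}K\le1$, we take for $K_0$ a single point, as in Section 4.1. Otherwise, both estimators have the form
$$
\hat v=\arg\min_{v\in K_0}\ L(v)+c_0h(v),
$$
with $h$ given by (12), $\eta=\kappa/100$, and the following choices.

| | $L(v)$ | $c_0$ | $\kappa$ |
|---|---|---|---|
| Part 1 | $\sum_i\lvert y_i-v_i\rvert$ | $\sqrt{2\pi}$ | $1/(4\max(1,B))$ |
| Part 2 | $\frac12\lvert y-v\rvert^2$ | $1$ | $1/2$ |

The first estimator is group strategyproof by Section 3.1. It remains to show that $\mathbb E|\hat v-\theta|^2\le Ck/\kappa^2$ in both cases.

*Properties of the loss.* The function $\ell(v)=\mathbb E[L(v)-L(\theta)]$ is finite, convex and differentiable on $\mathbb R^n$. For $v\in K$, it satisfies
$$
\ell(v)\ge\kappa\,|v-\theta|^2,\qquad|\nabla\ell(v)|^2\le\langle\nabla\ell(v),v-\theta\rangle. \tag{17}
$$
In Part 2 this holds because $\ell(v)=|v-\theta|^2/2$. In Part 1 it follows from (1), since $\partial_i\ell(v)=2F_i(v_i-\theta_i)-1$ and $|v_i-\theta_i|\le B$.

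Let $\bar v$ minimize $\ell+c_0h$ on $K_0$, and put $Z(v)=(\ell-L)(v)-(\ell-L)(\bar v)$. For every bounded deterministic function $b$ on $K_0$,
$$
\mathbb E\sup_v\{Z(v)+b(v)\}\le\mathbb E\sup_v\{c_0\langle\xi,v-\bar v\rangle+b(v)\}. \tag{18}
$$
This is an equality in Part 2. In Part 1 it is the contraction principle with an offset [10], whose proof we recall.

Symmetrization with an independent copy of the noise replaces $Z(v)$ by $\sum_i\omega_i\psi_i(v_i)$. Here the $\psi_i$ are random 2-Lipschitz functions, and the $\omega_i$ are independent uniform signs, independent of the $\psi_i$. For every bounded function $\Lambda$, exchanging $v$ and $v'$ when necessary shows that
$$
\sup_{v,v'}\{\Lambda(v)+\Lambda(v')+\psi_i(v_i)-\psi_i(v_i')\}\le\sup_{v,v'}\{\Lambda(v)+\Lambda(v')+2(v_i-v_i')\}.
$$
Averaging over one sign at a time, we may therefore replace each $\psi_i(v_i)$ by $2(v_i-\bar v_i)$. Finally we write $\omega_i=\sqrt{\pi/2}\ \mathbb E[\xi_i\mid\operatorname{sign}\xi_i]$, and Jensen's inequality gives (18).

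*Approximation error.* Put $a=-\nabla\ell(\bar v)/c_0$. The first order condition for $\bar v$ says that $\bar v=v_a$. Let
$$
J=\langle\nabla\ell(\bar v),\bar v-\theta\rangle=c_0\langle a,\theta-\bar v\rangle .
$$
By convexity and (17), we have $\kappa|\bar v-\theta|^2\le\ell(\bar v)\le J$ and $c_0|a|\le\sqrt J$. As $8c_0\eta\le\kappa/4$, inequality (13) gives
$$
J\le52c_0\lambda k+3\sqrt{kJ}+J/4 .
$$
Hence $\ell(\bar v)\le J\le C\lambda k$ and $\varepsilon|a|\le C\lambda k$.

*Estimation error.* Put
$$
b(v)=c_0\Big(\tfrac34\langle a,v-\bar v\rangle-h(v)+h(\bar v)-2\eta\,|v-\bar v|^2\Big).
$$
By (18) and (14), $\mathbb E[Z(\hat v)+b(\hat v)]\le C\lambda k$. Comparing the objective at $\hat v$ and at $\bar v$ gives
$$
\ell(\hat v)-\ell(\bar v)\le Z(\hat v)+b(\hat v)+\tfrac34\langle\nabla\ell(\bar v),\hat v-\bar v\rangle+2c_0\eta\,|\hat v-\bar v|^2 .
$$
By convexity, the inner product is at most $\ell(\hat v)-\ell(\bar v)$. By (17), the last term is at most
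$$
\frac{4c_0\eta}{\kappa}\big(\ell(\hat v)+\ell(\bar v)\big)\le\tfrac18\big(\ell(\hat v)+\ell(\bar v)\big).
$$
Taking expectations, we obtain
$$
\tfrac18\,\mathbb E\,\ell(\hat v)\le\tfrac38\,\ell(\bar v)+C\lambda k\le C\lambda k .
$$
Since $\lambda=200C_0^2/\kappa$, (17) gives $\mathbb E|\hat v-\theta|^2\le Ck/\kappa^2$. As $k=16R$, the proof is complete. ∎

## 5 Conclusion

When the range of a convex class is at most a constant multiple of the noise level, group strategyproofness costs only a constant factor in minimax risk. This holds for every design. It covers, for instance, bounded classes of smooth, monotone or convex functions in any dimension, and convex hulls of bounded dictionaries. The situation is very different for arbitrary labels, where the loss grows linearly with the number of parameters [6].

Two questions remain open. First, for large $B/\sigma$ the worst-case price of strategyproofness lies between the orders $(B/\sigma)/\sqrt{\log(B/\sigma)}$ and $(B/\sigma)^2$, and we have not determined its exact growth. Second, our penalty is defined through a net that can be exponentially large, and through a duality argument. We do not know for which classes an optimal penalty can be computed efficiently.
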